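# Positive Encodings of Global Numerical Constraints on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global constraint $p>k$ states that more than $k$ nodes of a finite tree satisfy $p$. In the logic μTLIN of Bárcenas and Lavalle, fixed-point variables may occur under such constraints. A counting-free formula that can always be substituted for the constraint must therefore be positive in $p$. We determine how large this formula has to be in the unrestricted two-way μ-calculus, measuring size by the number of distinct subformulas.

With $d$ fixed-point priorities, the optimal size is $\Theta(k/d+\sqrt k)$. It is thus $\Theta(k)$ for alternation-free formulas and $\Theta(\sqrt k)$ in general, whereas $O(\log k)$ suffices if $p$ may be negated. The lower bound already holds on words and for approximate counting. The saving due to alternation depends on the constraint being global: a positive formula selecting the nodes with more than $k$ ancestors (or descendants) satisfying $p$ has size at least $k/2$, whatever its alternation depth.

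## 1. Introduction

Numerical constraints are common in query and schema languages for trees. Bárcenas and Lavalle [BL14] introduced the logic μTLIN to reason about them. It extends a two-way μ-calculus on finite trees with formulas $\phi>k$, which hold everywhere if more than $k$ nodes satisfy $\phi$, and nowhere otherwise.

An unusual feature of μTLIN is that recursion may pass through a counting operator. Consider for instance
$$\mu x.\; q\vee\langle\uparrow\rangle x\vee\langle\leftarrow\rangle x\vee\bigl(q'\wedge (x>k)\bigr).$$
On binary trees, this formula selects the subtrees of the $q$ nodes. If these contain more than $k$ nodes in total, it also selects the subtrees of the $q'$ nodes.

Counting adds no expressive power: it is shown in [BL14, Section 6] that $\phi>k$ can be replaced by a counting-free formula, which is exponential in the bit length of $k$. A binary counter gives a much smaller replacement, but it tests both $\phi$ and $\neg\phi$. It cannot be used in the example, since bound variables must occur positively. This raises the following question.

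> How large must a counting-free formula for $p>k$ be, if it may not negate $p$?

One might expect that, without negation, nothing beats counting in unary. We show that this is true for bounded alternation depth and false in general. Nested least and greatest fixed-points allow a formula of size $n$ to count up to order $n^2$, and no further.

### Motivations and Related Work

Other logics with global counting avoid the question. The tree logic of [BGLS10] forbids counting under fixed-points, and the global Presburger constraints of [HPR23] apply to closed formulas. The graded μ-calculus [KSV02] allows recursion through counting, but counts only immediate successors. Its succinctness is compared with that of graded CTL in [BMM12], without a positivity requirement.

The closest construction is the reduction in [BL14]. Its negated occurrences of $\phi$ can be deleted without harm, which leaves a positive encoding with $\Theta(k^2)$ subformulas. We know of no earlier sublinear positive encoding, and of no earlier polynomial lower bound for two-way formulas with alternation.

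D'Agostino and Hollenberg [DH00] proved that monotone formulas of the modal μ-calculus have positive equivalents; see also [FV18]. Kuperberg [Kup23] showed that the analogous statement fails for first-order logic on words. These works concern the existence of positive formulas, while we study their size. We use ordered alphabets and monoids in the manner of [Kup23, KM24]. Exponential gaps between monotone and general computation are known for Boolean circuits [Tar88]. Here the gap arises for a threshold on a single proposition.

The exchange of priorities for states has been studied for alternating automata on infinite words [KV01, DJL19]. Our trade-off concerns two-way navigation on finite structures and assumes positivity, so it gives no bound in that setting. The game behind our upper bound combines a parity condition with a limited resource, as do energy parity games [CD12] and parity games with costs [WZ17]. Our lower bound removes the top priority inductively, following Zielonka [Zie98]. The main point is to do this at an additive cost per priority.

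### Contributions and Outline

Section 2 defines the logic and states the main theorem. Section 3 constructs positive encodings of size $O(k/d+\sqrt k)$ with $d$ priorities.

Section 4 contains preliminaries on positive two-way alternating automata on words. In Section 5 we prove that such an automaton with $n$ states and $d\le n$ priorities cannot count suitably padded occurrences beyond $O(nd)$.

Section 6 derives the matching lower bound and its consequences for succinctness. It also treats constraints on ancestors and descendants. We conclude in Section 7.

## 2. A Modal Tree Logic and Its Encodings of Counting

### 2.1. Syntax and semantics

As in [BL14, Section 6], we work with finite binary trees. The modalities $m$ are first child $\downarrow$, next sibling $\rightarrow$, and their converses $\uparrow$ and $\leftarrow$. Nodes carry sets of propositions. A *branch* is a tree without $\rightarrow$ edges, that is, a word.

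**Definition 2.1 (Syntax).** The formulas of the two-way μ-calculus are given by
$$\phi ::= \top\mid\bot\mid p\mid\neg p\mid x\mid \phi\vee\phi\mid\phi\wedge\phi\mid\langle m\rangle\phi\mid\neg\langle m\rangle\top\mid\mu x.\phi\mid\nu x.\phi .$$
Each variable has a single binding subformula, which may occur several times. A formula is *positive in $p$* if it does not contain $\neg p$.

The semantics is standard [Var98]. The formulas of μTLIN, in negation normal form, may also contain $\phi>k$ and its dual, "all but at most $k$ nodes satisfy $\phi$". In [BL14], a variable may not occur under both a modality and its converse. We do not impose this restriction, so $\mu$ and $\nu$ differ.

**Definition 2.2 (Size and index).** The *size* of a formula is its number of distinct subformulas. A formula has *index at most $d$* if its bound variables can be given priorities $\Omega(x)\in\{1,\dots,d\}$ such that:

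- $\mu$-variables have odd priorities and $\nu$-variables have even priorities; and
- $\Omega(y)\le\Omega(x)$ whenever $x$ occurs free in the subformula binding $y$.

The index differs from the alternation depth by at most one. Alternation-free formulas have index at most 2, and formulas without $\nu$ have index 1. Size is at most the written length, so our lower bounds apply to length too. Our upper bounds use the sharing of subformulas.

We use the *evaluation game* between Eve and Adam. A position consists of a node and a subformula. Eve chooses at disjunctions and Adam at conjunctions. At $\langle m\rangle\psi$ the play moves along $m$, and Eve loses if this is impossible. From a variable or its binder, the play proceeds to the body of the binder. Constants, literals and $\neg\langle m\rangle\top$ end the play, and Eve wins if they are true. She wins an infinite play if the highest priority seen infinitely often is even.

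A closed formula $\phi$ holds at a node $v$ if and only if Eve wins from $(v,\phi)$. Moreover, parity games are positionally determined [EJ91, Wil01].

### 2.2. Encodings

**Definition 2.3 (Encoding).** An *encoding* of $p>k$ is a closed counting-free formula that selects the same nodes as $p>k$ in every tree. It is *positive* if it is positive in $p$.

**Theorem 2.4 (Main theorem).** *For $k,d\ge1$, the least size of a positive encoding of $p>k$ of index at most $d$ is*
$$\Theta\bigl(k/d+\sqrt k\bigr),$$
*with absolute implied constants.*

We first introduce some navigation formulas. Let $\prec$ be the document order, in which a node precedes its $\downarrow$-subtree, which precedes its $\rightarrow$-subtree. The root is defined by $r=\neg\langle\uparrow\rangle\top\wedge\neg\langle\leftarrow\rangle\top$. Using fresh variables of priority 1, let
$$
\begin{aligned}
\mathsf{Below}(\psi)&=\mu z.\,\psi\vee\langle\downarrow\rangle z\vee\langle\rightarrow\rangle z,\\
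\mathsf{Root}(\psi)&=\mu z.\,(r\wedge\psi)\vee\langle\uparrow\rangle z\vee\langle\leftarrow\rangle z,\\
\mathsf{After}(\psi)&=\langle\downarrow\rangle B\vee\langle\rightarrow\rangle B\vee\mu z'.\bigl(\langle\uparrow\rangle\langle\rightarrow\rangle B\vee\langle\uparrow\rangle z'\vee\langle\leftarrow\rangle z'\bigr),\quad B=\mathsf{Below}(\psi),\\
\mathsf{From}(\psi)&=\psi\vee\mathsf{After}(\psi),\\
\mathsf{Step}(\psi)&=\mathsf{From}(p\wedge\mathsf{After}(\psi)).
\end{aligned}
$$

Each operator adds $O(1)$ subformulas to $\psi$. Each new variable moves only downwards or only upwards, so a play entering one of these formulas either ends or reaches $\psi$, seeing no priority above 1 on the way.

We may therefore treat each operator as a single move of Eve. From a node $v$:

- $\mathsf{Root}$ takes her to the root;
- $\mathsf{After}$ takes her to any $u\succ v$, and $\mathsf{From}$ to any $u\succeq v$;
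- $\mathsf{Step}$ takes her to any $u$ such that some $p$ node $v'$ satisfies $v\preceq v'\prec u$.

**Example 2.5.** The formula $\mathsf{Step}^k(\mathsf{From}(p))$ holds at $v$ exactly when more than $k$ nodes $u\succeq v$ satisfy $p$. Hence
$$\mathsf{Root}(\mathsf{Step}^k(\mathsf{From}(p)))$$
is a positive encoding of index 1 and size $O(k)$.

For comparison, we recall the folklore binary counter.

**Proposition 2.6 (Encoding with negation).** *For $k\ge2$, the constraint $p>k$ has an encoding of index 1 and size $O(\log k)$.*

*Proof.* Let $\#(v)$ be the number of $p$ nodes in the binary subtree at $v$, and let $b$ be least with $2^b>2k+1$. A lowest node with $\#(v)>k$ has $\#(v)\le2k+1$. Thus $p>k$ holds exactly when some node has $(\#(v)\bmod 2^b)>k$.

The bits $a_i$ of $\#(v)$ and the carries $c_i$ satisfy
$$c_0=p,\qquad a_i=\langle\downarrow\rangle a_i\oplus\langle\rightarrow\rangle a_i\oplus c_i,\qquad c_{i+1}=\mathrm{maj}(\langle\downarrow\rangle a_i,\langle\rightarrow\rangle a_i,c_i).$$
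Suppose that formulas for $c_i$ and its negation are given. Introduce a second variable $\bar a_i$, and write $\neg\langle m\rangle a_i$ as $\langle m\rangle\bar a_i\vee\neg\langle m\rangle\top$. The equation for $a_i$ and its negation then form a system that is positive in $a_i,\bar a_i$. By induction on the height of a node, its only solution is the intended one.

By Bekić's rule, each component is given by two nested least fixed-points. So each bit costs $O(1)$ new subformulas. Comparing the bits with $k$ takes a formula $\chi$ of size $O(b)$, and $\mathsf{Root}(\mathsf{Below}(\chi))$ is the required encoding. ∎

## 3. Counting with Alternating Fixed-Points

The idea is to use one copy of $\mathsf{Step}^{\ell}$ for $g$ consecutive laps. The formula does not record how many laps have been run. Eve announces this number, and the priorities punish her if she exaggerates.

**Definition 3.1.** Let $k=\ell g+\rho$ with $\ell,g\ge1$ and $\rho\ge0$. Define
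$$\Lambda=\mathsf{Step}^{\ell}\Bigl(\ \bigvee_{j=0}^{g-1}\bigl(\mathsf{Root}(x_j)\wedge y_{j+1}\bigr)\Bigr),$$
$$\theta_{\ell,g,\rho}=\mathsf{Root}\bigl(\nu y_{g-1}.\,\mu x_{g-1}\cdots\nu y_1.\,\mu x_1.\,\nu y_0.\,\Lambda\bigr),$$
where $x_0$ stands for $y_0$, and $y_g$ stands for the closed formula $\mathsf{Step}^{\rho}(\mathsf{From}(p))$.

Give the bound variables the priorities $\Omega(x_j)=2j+1$ for $1\le j<g$, and $\Omega(y_j)=2j+2$ for $0\le j<g$. The formula is positive in $p$, has index at most $2g$, and has size $O(\ell+g+\rho)$.

Its evaluation game starts by moving to the root. In a *lap*, Eve makes $\ell$ steps and then *names* a number $j<g$ by choosing a disjunct. Adam has two replies.

- He may *restart*. The play returns to the root, passes through $x_j$, and a new lap begins.
- He may *continue*. If $j<g-1$, the play passes through $y_{j+1}$, and a new lap begins at the current node. If $j=g-1$, Eve faces the *final test*, which she wins exactly when more than $\rho$ nodes at or after the current one satisfy $p$.

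A *round* begins at the root and lasts up to and including the next restart. Every round is finite, since steps move strictly forward.

**Example 3.2.** For $g=2$ and $\rho=0$, the formula under $\mathsf{Root}$ is
$$\nu y_1.\mu x_1.\nu y_0.\ \mathsf{Step}^{\ell}\bigl((\mathsf{Root}(y_0)\wedge y_1)\vee(\mathsf{Root}(x_1)\wedge\mathsf{From}(p))\bigr).$$
If Eve always names 1 after one lap, Adam keeps restarting and wins with priority 3. To dominate this priority, she must first name 0 and pass through $y_1$, of priority 4. This costs her a second lap. She therefore needs $2\ell+1$ nodes satisfying $p$.

**Lemma 3.3 (Completeness).** *If more than $k$ nodes satisfy $p$, then Eve wins the game of $\theta_{\ell,g,\rho}$.*

*Proof.* Let $v_1\prec\dots\prec v_{k+1}$ satisfy $p$. In every round, Eve uses her $s$-th step to move to $v_{s+1}$, and she names $i-1$ after the $i$-th lap. She is never stuck. The final test can start only at $v_{\ell g+1}$, where she wins it.

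Suppose that a round ends by a restart after she names $j$. If $j=0$, its highest priority is $\Omega(y_0)=2$. If $j\ge1$, the round has passed through $y_1,\dots,y_j$ and then $x_j$, so its highest priority is $2j+2$. An infinite play thus consists of infinitely many rounds, each with an even highest priority. Eve wins it. ∎

**Lemma 3.4 (Soundness).** *If at most $k$ nodes satisfy $p$, then Adam wins the game of $\theta_{\ell,g,\rho}$.*

*Proof.* Suppose that Eve names $j$ after the $i$-th lap of a round. Adam restarts if $j\ge i$, and continues otherwise.

If the final test is reached, then $i>j=g-1$. At least $\ell g$ nodes satisfying $p$ then lie strictly before the current node. At most $\rho$ remain, so Eve loses the test. She also loses if she cannot complete a lap.

Suppose that Adam restarts after lap $i$. Apart from variables of priority 1, the round has so far passed only through variables $y_{j'}$ with $j'\le i-1$. Their priorities are at most $2i$. The restart has priority $2j+1>2i$. Hence every completed round has an odd highest priority, and Adam wins every infinite play. ∎

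**Theorem 3.5 (Upper bound).** *For $k,d\ge1$, there is a positive encoding of $p>k$ of index at most $d$ and size $O(k/d+\sqrt k)$.*

*Proof.* For $d=1$, use Example 2.5. Otherwise take
$$g=\min(\lfloor d/2\rfloor,\lfloor\sqrt k\rfloor),\qquad \ell=\lfloor k/g\rfloor,\qquad \rho=k-\ell g<g.$$
By Lemmas 3.3 and 3.4, $\theta_{\ell,g,\rho}$ is an encoding. Its index is at most $2g\le d$, and its size is $O(k/g+g)=O(k/d+\sqrt k)$. ∎

## 4. Positive Automata

This section prepares the lower bound. We use automata over arbitrary ordered alphabets, because the induction in Section 5 changes the alphabet.

**Definition 4.1 (Positive automaton).** Let $\Sigma$ be a finite partially ordered alphabet. An *automaton* consists of a finite set $Q$ of states, an initial state, a priority for each state, and a transition function $\delta$. Each $\delta(q,a)$ is a positive Boolean combination of *atoms* in $Q\times\{-1,0,+1\}$, possibly *true* or *false*. The automaton is *positive* if $\delta(q,a)$ implies $\delta(q,b)$ whenever $a\le b$.

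On a nonempty word, a position $(c,q)$ consists of a letter occurrence $c$ and a state $q$. If the letter at $c$ is $a$, Eve chooses a set of atoms satisfying $\delta(q,a)$. Adam chooses an atom $(q',\Delta)$ from this set, and the play moves to $(c+\Delta,q')$. A player who cannot choose loses, and Eve loses if the play leaves the word. Infinite plays are decided by the parity condition.

A player *wins the word* if that player wins from the initial state at the first letter. The word is *accepted* if Eve wins it. The *winning set* at $c$ consists of the states $q$ such that Eve wins from $(c,q)$.

For nonempty $v$, we write $\mathrm{Win}(u|v)$ for the winning set at the first letter of $v$ in $uv$. Words of equal length are compared letter by letter.

Let $I$ be an interval of a word. Its *border* consists of the at most two letter occurrences adjacent to it. Given a set of states at each of them, the *local game* on $I$ stops upon reaching the border. Eve then wins exactly when the current state belongs to the given set.

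**Lemma 4.2.** *Every positive automaton has the following properties.*

1. *(Monotonicity) Increasing letters can only increase winning sets. The same holds in a local game with fixed border sets.*
2. *(Locality) The winning sets in an interval are those of its local game, with the actual winning sets on the border.*
3. *(Regularity) There is a morphism $h$ from $\Sigma^*$ to a finite monoid such that $\mathrm{Win}(u|v)$ depends only on $h(u)$ and $h(v)$. In particular, acceptance of $v$ depends only on $h(v)$.*

*Proof.* For (1), every choice available to Eve remains available after the increase.

For (2), a winning strategy never leaves its owner's winning region, since the parity condition ignores finite prefixes. It therefore also wins the local game. This applies to both players, and determinacy gives the claim.

For (3), let $\#$ be a new letter. For each state $q$, the language $\{u\#v: q\in\mathrm{Win}(u|v)\}$ is definable in monadic second-order logic. Indeed, one can quantify over a positional strategy of Eve, and state that it reaches no losing end position and no cycle with an odd highest priority. These languages are therefore regular [Büc60]. Take a morphism recognizing all of them, and restrict it to $\Sigma^*$. ∎

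**Definition 4.3 (Padding).** Fix a positive automaton and nonempty words $e\le f$. Choose $N\ge1$ such that $h(e^N)$ is idempotent, and put
$$E=e^{3N},\qquad F=e^Nfe^{2N-1}.$$

These words satisfy
$$E\le F,\qquad h(EF)=h(F)=h(FE).\tag{4.1}$$
Fix also words $\alpha,\beta$, and for $i,j\ge1$ let
$$W(i,j)=\mathrm{Win}(\alpha F^i\,|\,F^j\beta).$$

By (4.1), we can insert $E$ after an occurrence of $F$ without changing the value of $h$, and then increase this $E$ to $F$. Consequently,
$$W(i,j)\subseteq W(i+1,j),\qquad W(i,j)\subseteq W(i,j+1).\tag{4.2}$$
For the same reason, acceptance of $\alpha F^L\beta$ is upward closed in $L\ge1$.

The next lemma finds, near any sufficiently large length, a word whose winning sets between blocks are constant except close to the ends.

**Lemma 4.4 (Plateau).** *Suppose that the automaton has $n$ states. For every $L_0\ge4n+4$, there are $L\in[L_0,L_0+2n]$, $t\in[1,2n+1]$ and $D\subseteq Q$ such that*
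$$W(i,L-i)=D\qquad\text{for all } t\le i\le L-t.$$

*Proof.* By (4.2), the sets $W(t,L_0-1)$ increase with $t$, so they change at most $n$ times. The same holds for $W(L_0-1,t)$. Hence there is $t\in[1,2n+1]$ such that neither sequence changes from $t$ to $t+1$. With $L=L_0-1+t$, this reads
$$W(t,L-t)=W(t+1,L-t),\qquad W(L-t,t)=W(L-t,t+1).$$

The words $\alpha F^L\beta$ and $\alpha F^{L+1}\beta$ share the suffix $F^{L-t}\beta$. By the first equality, they have the same winning set at its first letter. By locality, they agree throughout this suffix:
$$W(i,L-i)=W(i+1,L-i)\qquad(t\le i<L).$$
Similarly, the second equality and locality on the common prefix $\alpha F^{L-t}$ give
$$W(i,L-i)=W(i,L-i+1)\qquad(1\le i\le L-t).$$
For $t\le i<L-t$, apply the former at $i$ and the latter at $i+1$:
$$W(i,L-i)=W(i+1,L-i)=W(i+1,L-i-1).\qquad∎$$

## 5. Saturation

A plateau is not enough for pumping. Inserting or deleting blocks in it keeps the winning sets locally consistent, but may change the winner of infinite plays. Indeed, the formulas of Section 3 count far beyond their size. We now show that a plateau can be pumped once it has room for the same argument at every lower priority.

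Let
$$K(n,d)=6nd+3d^2-d+2.$$
Then $K(n,0)=2$, and $K(n,d)=K(n+1,d-1)+6n+2$ for $d\ge1$.

**Theorem 5.1 (Saturation).** *Let $\mathcal A$ be a positive automaton with $n$ states and $d$ distinct priorities. For all words $\alpha,\beta$ and nonempty words $e\le f$, there is $F\in e^*fe^*$ such that $\mathcal A$ accepts either all or none of the words*
$$\alpha F^L\beta,\qquad L\ge K(n,d).$$

*Proof.* We use induction on $d\ge1$, for all alphabets and automata at once. Take $h,E,F$ as in Definition 4.3. Call a state *top* if it has the highest priority. Let $P$ be Eve if this priority is even, and Adam otherwise. Put
$$K'=K(n+1,d-1),\qquad K''=K'+4n+2,$$
so that $K''\ge4n+4$ and $K(n,d)=K''+2n$.

**Claim.** *For every $L_0\ge K''$, there is $L\in[L_0,L_0+2n]$ such that, if $P$ wins $\alpha F^L\beta$, then $P$ wins $\alpha F^{L'}\beta$ for every $L'\ge K''$.*

The Claim implies the theorem, because acceptance is upward closed in the exponent.

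- If $P$ is Eve and some exponent $L_0\ge K(n,d)$ is accepted, then so is the corresponding $L\ge L_0$. Hence all exponents from $K''$ on are accepted.
- If $P$ is Adam and some exponent at least $K''+2n$ is rejected, take $L_0=K''$. The corresponding $L$ is rejected too. Hence all exponents from $K''$ on are rejected.

To prove the Claim, take $L,t,D$ from Lemma 4.4. Put $M_0=L-2t$, and note that $M_0\ge K'$.

*Step 1: annotated blocks.* Consider any word
$$\alpha F^t\;X_1\cdots X_R\;F^t\beta,$$
where each $X_i$ is a block $E$ or $F$, and exactly $M_0$ of them are blocks $F$. Its *cuts* are the first letters of the $X_i$ and the first letter of the final factor $F^t\beta$.

By (4.1), the prefix and suffix at a cut have the same $h$-values as $\alpha F^i$ and $F^{L-i}\beta$, for some $i\in[t,L-t]$. The winning set at every cut is therefore $D$.

Replace each letter $a$ by a triple $(a,S,b)$, where $S$ is its winning set. The mark $b$ is 2 at the last cut, 1 at the other cuts, and 0 elsewhere. By locality, the result has the form
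$$\alpha'X_1'\cdots X_R'\beta',$$
where the four annotated words $\alpha',E',F',\beta'$ do not depend on the choice of the $X_i$. Here $\alpha'$ annotates $\alpha F^t$, and $\beta'$ annotates $F^t\beta$.

Order the triples by
$$(a,S,b)\le(a',S',b')\iff a\le a',\quad S\subseteq S',\quad b=b'.$$
Then $E'\le F'$. Indeed, both first letters carry $D$ and the mark 1. The remaining sets come from local games with $D$ on both sides, to which monotonicity applies.

Call a word in $\alpha'\{E',F'\}^*\beta'$ *assembled*, and call it *genuine* if it is built with exactly $M_0$ blocks $F'$. In a genuine word, the annotations are the actual winning sets of $\mathcal A$ on the underlying word. In other assembled words this may fail. However, every cut still carries $D$, and every maximal interval without cuts carries the winning sets of its local game with $D$ on the border.

*Step 2: confirming annotations.* Consider the game of $\mathcal A$ on the word underlying an assembled word. A position is *good* if the annotation awards it to $P$. For a state $q$ at a letter $(a,S,b)$, this means $q\in S$ if $P$ is Eve, and $q\notin S$ if $P$ is Adam.

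The *truncated game* from a position stops the first time that a top state is reached after at least one move. In that case, $P$ wins exactly when the position reached is good. Plays that are never stopped in this way are decided as usual. An assembled word is *confirmed* if $P$ wins the truncated game from every good position at a cut.

We need two facts.

(i) *Every genuine word is confirmed.* In such a word, the good positions form the winning region of $P$. A winning strategy stays in this region, so it also wins the truncated game.

(ii) *In a confirmed word, $P$ wins the game of $\mathcal A$ from every good position.* Let $P$ play in phases. From a good position outside the cuts, $P$ follows a winning strategy of the local game. If this phase ends at the border, it ends in a good position at a cut. From a good position at a cut, $P$ follows a winning strategy of the truncated game. If this phase is stopped, it ends in a good position with a top state, after at least one move.

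If a play has a last phase, then $P$ wins that phase and hence the play. Otherwise it contains infinitely many truncated phases. The highest priority then occurs infinitely often, and $P$ wins again.

*Step 3: confirmation saturates.* We show that there is $G\in (E')^*F'(E')^*$ such that
$$\text{all or none of the words }\ \alpha'G^M\beta',\ M\ge K',\ \text{ are confirmed.}\tag{5.1}$$

If $d=1$, take $G=F'$. Every state is top, so a truncated game lasts at most one move. Confirmation then depends only on the set of three-letter factors centred at cuts. This set is the same for all $M\ge2=K'$.

If $d\ge2$, we define an automaton $\mathcal B$ over the annotated alphabet. Its states are those of $\mathcal A$, together with a new initial state $s$. For $q\in Q$, let
$$
\delta_{\mathcal B}(q,(a,S,b))=
\begin{cases}
\delta(q,a)&\text{if $q$ is not top},\\
\textit{true}&\text{if $q$ is top and }q\in S,\\
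\textit{false}&\text{if $q$ is top and }q\notin S.
\end{cases}
$$
The state $s$ scans the word and starts the truncated games. Its transition on $(a,S,b)$ is as follows.

| | $b=0$ | $b=1$ | $b=2$ |
|---|---|---|---|
| $P$ is Eve | $(s,+1)$ | $(s,+1)\wedge\bigwedge_{q\in D}\delta(q,a)$ | $\bigwedge_{q\in D}\delta(q,a)$ |
| $P$ is Adam | $(s,+1)$ | $(s,+1)\vee\bigvee_{q\in Q\setminus D}\delta(q,a)$ | $\bigvee_{q\in Q\setminus D}\delta(q,a)$ |

The state $s$ and the top states occur only finitely often in any play of $\mathcal B$. Give them the lowest priority of $\mathcal A$, and keep the other priorities.

By construction, $P$ wins an assembled word in $\mathcal B$ exactly when that word is confirmed. The automaton $\mathcal B$ has $n+1$ states and $d-1$ distinct priorities. It is positive, since $D$ is fixed and, for fixed $b$, every transition is monotone in $a$ and $S$. The induction hypothesis, applied to $\mathcal B$, $\alpha'$, $\beta'$ and $E'\le F'$, now gives (5.1).

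*Step 4: pumping.* The word $\alpha'G^{M_0}\beta'$ is genuine, so it is confirmed by (i). As $M_0\ge K'$, statement (5.1) shows that $\alpha'G^M\beta'$ is confirmed for every $M\ge K'$.

Suppose that $P$ wins $\alpha F^L\beta$. Then the initial state is good at the first letter of $\alpha'$. Given $L'\ge K''$, put $M=L'-2t\ge K'$. By (ii), $P$ wins the word underlying $\alpha'G^M\beta'$. By (4.1), this word has the same $h$-value as $\alpha F^{L'}\beta$. Hence $P$ wins $\alpha F^{L'}\beta$, which proves the Claim. ∎

## 6. Succinctness

We now return to formulas. Take the alphabet $\{\vdash,0,1,\dashv\}$, whose only strict inequality is $0<1$. For $w\in\{0,1\}^*$, read ${\vdash}w{\dashv}$ as a branch, from root to leaf, in which $p$ holds exactly at the letters 1. Give every other proposition a fixed truth value at all nodes.

**Lemma 6.1.** *Let $\theta$ be a closed counting-free formula, positive in $p$, of size $n$ and index at most $d$. There is a positive automaton with $n$ states and at most $\min(n,d)$ distinct priorities whose initial state is winning exactly at the nodes of ${\vdash}w{\dashv}$ satisfying $\theta$.*

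*Proof.* The states are the subformulas, and $\theta$ is initial. Variables keep their priorities, and the other states have priority 1. The transitions are the rules of the evaluation game. The modalities $\downarrow$ and $\uparrow$ move by $+1$ and $-1$, sibling moves are impossible, and the end letters determine which neighbours exist. The only transition distinguishing 0 from 1 is that of the state $p$, which is *false* on 0 and *true* on 1. ∎

**Theorem 6.2 (Lower bound).** *Let $\theta$ be a closed counting-free formula, positive in $p$, of size $n$ and index at most $d$. Suppose that, for some $k'\ge k$:*

- *$\theta$ is false at the root of every branch with at most $k$ nodes satisfying $p$; and*
- *$\theta$ is true at the root of every branch with more than $k'$ such nodes.*

*Then $k\le 9n\min(n,d)$.*

*Proof.* Let the automaton of Lemma 6.1 have $d'\le\min(n,d)$ distinct priorities. Apply Theorem 5.1 with $\alpha={\vdash}$, $\beta={\dashv}$, $e=0$ and $f=1$. The resulting word $F$ contains exactly one letter 1. Thus ${\vdash}F^L{\dashv}$ is rejected for $L=k$ and accepted for $L>k'$. It follows that
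$$k<K(n,d')=6nd'+3d'^2-d'+2\le9nd'+1.\qquad∎$$

*Proof of Theorem 2.4.* The upper bound is Theorem 3.5. By Theorem 6.2 with $k'=k$, a positive encoding of index at most $d$ has size at least $\max\bigl(k/(9d),\sqrt k/3\bigr)$. ∎

The lower bound is unaffected by graded modalities, which on branches reduce to ordinary modalities or constants. It also holds, up to a constant factor, if $\theta$ only has to be true *somewhere* exactly when $p>k$ holds, as in the notion of equivalence of [BL14]. To see this, apply it to $\mathsf{Below}(\theta)$.

**Corollary 6.3 (Elimination of counting).** *Let $k\ge1$. Every μTLIN formula of size $n$ with constants at most $k$ has an equivalent two-way μ-calculus formula of size $O(n\sqrt k)$, even when variables occur under counting operators. The dependence on $k$ is optimal among translations that replace each $\psi>k$ by $\theta_k[\psi/p]$, for an encoding $\theta_k$ independent of $\psi$.*

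*Proof.* Replace each counting subformula by a smallest positive encoding, or by its dual, using fresh bound variables. Both are positive in their argument, so the result is well formed. It is equivalent to the original because encodings are correct for every interpretation of $p$. Each distinct counting subformula contributes $O(\sqrt k)$ subformulas.

Conversely, $\mu x.\theta_k[x/p]$ is well formed only if $\theta_k$ is positive. Theorem 2.4 then applies. ∎

**Corollary 6.4 (Negation and alternation).** *In the two-way μ-calculus on finite trees, for every $n\ge1$:*

1. *there is a formula of size $O(n)$, monotone in $p$, all of whose equivalents positive in $p$ have size $\Omega(2^{n/2})$;*
2. *there is a formula of size $O(n)$, positive in $p$, all of whose alternation-free equivalents positive in $p$ have size $\Omega(n^2)$.*

*Proof.* For (1), take $k=2^n$ in Proposition 2.6. For (2), take $k=n^2$ and $d=n$ in Theorem 3.5. In both cases, apply Theorem 6.2. ∎

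The game of Section 3 can restart because counting always begins at the root. A constraint relative to the current node offers no such place to return to. The next result shows that alternation then gives no saving. It covers the path qualifiers $\uparrow^\star{:}\,p>k$ and $\downarrow^\star{:}\,p>k$ of [BL14].

**Theorem 6.5 (Local constraints).** *Let $\theta$ be a closed counting-free formula, positive in $p$. Suppose that, on every branch, it selects exactly the nodes with more than $k$ ancestors satisfying $p$. Then $\theta$ has size at least $k/2$, whatever its index. The same holds for descendants.*

*Proof.* Let $\theta$ have size $n$, and suppose that $k\ge2n+1$. Use the automaton of Lemma 6.1 and the words $\alpha,\beta,e,f$ from the proof of Theorem 6.2. Apply Lemma 4.4 with $L_0=k+4n+4$. Then
$$t\le k<k+1\le L-t.$$
The word $F$ begins with 0 and contains one letter 1. Hence $\theta\in W(i,L-i)$ exactly when $i>k$. This contradicts $W(k,L-k)=W(k+1,L-k-1)$. For descendants, use $i=L-k$ and $i=L-k-1$, which also lie in the plateau. ∎

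## 7. Conclusions

Positive encodings of the global constraint $p>k$ with $d$ priorities have optimal size $\Theta(k/d+\sqrt k)$, where size counts distinct subformulas. Some exponential growth in the bit length of $k$, as in the reduction of [BL14], is therefore unavoidable for encodings that can be substituted under recursion. Its cause is positivity. Alternation halves the exponent for global constraints, while constraints on ancestors or descendants still need size $\Omega(k)$.

Two questions remain open here. First, our upper bounds share subformulas, and we have not determined the optimal written length without sharing. Second, the optimality in Corollary 6.3 concerns translations by substitution. A translation that also reorganizes the enclosing fixed-points could be smaller, and we do not know whether one of polynomial size exists for all of μTLIN.
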